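# Limits of global arithmetic in local Presburger logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Lu and Tan showed that finite satisfiability of two-variable logic with counting stays decidable when the cardinalities of unary formulas are constrained in any decidable extension of Presburger arithmetic. We ask how much of this holds for GP², guarded two-variable logic with local Presburger quantifiers, where decidability is known for linear constraints. Their two examples of extensions fall on opposite sides. With Büchi arithmetic the problem is decidable and TOWER-complete, and it is hard already for linear constraints with bitwise disjointness. With Semenov arithmetic it is undecidable. We also prove a dichotomy for existential constraints over a predicate $\{2^{a_n}\}$, where $a_n$ is an increasing sequence of natural numbers satisfying an irreducible integer linear recurrence with a dominant root. For example, for the Fibonacci numbers $F_n$, the predicate $\{2^{F_{kn}}: n\ge2\}$ preserves decidability exactly when $k$ is even.

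## 1 Introduction

The *finite satisfiability problem* for a logic asks whether a given sentence has a finite model. Two expressive logics for which it is decidable combine two variables with counting. The logic C² compares the number of witnesses for a formula with a constant. The logic GP² compares numbers of witnesses with each other, by linear inequalities, but counts only neighbors of the current element. All structures in this paper are finite.

Either logic can be combined with a *global cardinality constraint*, an arithmetic condition on the sizes of some unary predicates. Benedikt, Lu and Tan [1] compute a semilinear representation of the vectors of sizes that a C² sentence allows. They conclude that C² is decidable with constraints from *any* decidable extension of Presburger arithmetic, and they name Büchi arithmetic and Semenov arithmetic as examples. For GP² they give a sentence whose set of size vectors is not semilinear, which blocks this argument. Benedikt, Lu, Perry and Tan [2] have since proved that GP² with *linear* constraints is nevertheless decidable. So one might hope that the failure of semilinearity only complicates the proofs.

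We show that it changes the results, in three ways.

- GP² with constraints in Büchi arithmetic is TOWER-complete (Sections 4 and 5). The upper bound extends the decidability theorem of [2]. The lower bound needs only linear constraints and bitwise disjointness. Such constraints can be solved in PSPACE, and we show that C² with them is EXPSPACE-complete.
- GP² with constraints in Semenov arithmetic is undecidable. So is GP² with linear constraints and divisibility (Section 6).
- Decidability is not governed by a threshold on growth rates. For a family of predicates of doubly exponential growth, we give an exact algebraic criterion for decidability with existential constraints (Section 6).

The results have a common source. GP² can say that three cardinalities satisfy $c\le ab$. If the constraints can force one such inequality to be tight, then products of smaller numbers can be computed exactly. If instead they always leave room in these inequalities when the numbers are large, then linear reasoning suffices outside a bounded part of the model.

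## 2 Preliminaries

**Basic notions.** Numerical variables range over $\mathbb N=\{0,1,\dots\}$. Constants are written in binary, and logarithms have base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. TOWER is the class of problems decidable in time $\mathrm{tow}(e(n))$ for some elementary function $e$. Hardness for TOWER refers to elementary reductions [18].

**Linear systems.** A *linear set* is the image of $\mathbb N^m$ under an affine map with coefficients in $\mathbb N$. Every Presburger-definable set is effectively a finite union of linear sets [9]. We also use the following.

**Lemma 1** ([15]). *The solutions in $\mathbb N^m$ of an integer system $A\mathbf f\ge\mathbf c$ are exactly the sums of one vector from a finite set of bases and any number of vectors from a finite set of periods. Both sets lie in $\mathbb N^m$ and are computable in elementary time. The periods depend only on $A$.*

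**Extensions of Presburger arithmetic.** *Büchi arithmetic* is first-order logic over $(\mathbb N,+,V_2)$, where $V_2(x)$ is the largest power of two dividing $x$. A formula of length $n$ translates into a deterministic automaton with $\mathrm{tow}(O(n))$ states [5]. The automaton reads binary expansions in parallel, least significant digit first, with arbitrary zero padding. *Semenov arithmetic* is first-order logic over $(\mathbb N,+,2^x)$, and is also decidable [20].

For a relation $R$, let $\mathrm{Ex}(R)$ be the set of existential formulas built from linear inequalities and $R$. We write $x\perp y$ if the binary expansions of $x$ and $y$ have no 1 in a common position. Satisfiability of $\mathrm{Ex}(\perp)$ is in PSPACE, since one can guess the digits in order and store only carries and flags [21].

**Tilings.** A *tile* is a square with colored sides. A *$k$-tiling* by a set of tiles is a rectangle of width $k$ and any positive height, filled with copies of these tiles, in which adjacent sides have equal colors and the border is white. The usual encoding of computations gives:

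**Lemma 2** (see [8]). *From a Turing machine and an input $w$ one can compute in polynomial time a set of tiles that, for every $k\ge|w|+2$, has a $k$-tiling if and only if the machine accepts $w$ within $k$ tape cells.*

## 3 Logics, constraints, and prior bounds

Vocabularies consist of unary and binary predicates, and formulas use only the variables $x,y$. The logic C² is first-order logic with the quantifiers $\exists^{\ge k}$, and GC² is its guarded fragment. The logic GP² is built from atoms using Boolean connectives, quantification $\exists x\,\psi(x)$ over formulas in one variable, and *local Presburger quantifiers*
$$\sum_t \kappa_t\cdot\#_y[\,G_t(x,y)\wedge\psi_t(x,y)\,]\ \ge\ \delta .$$
Here $\kappa_t,\delta$ are integers, each $G_t$ is an atom $E(x,y)$ or $E(y,x)$, and $\#_y$ counts the witnesses $y$. The roles of $x$ and $y$ may be exchanged. Equations and guarded universal quantifiers are abbreviations.

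Let $\mathcal L$ be a logic and $\mathcal C$ a set of arithmetic formulas. An instance of $\mathrm{Sat}(\mathcal L,\mathcal C)$ consists of a sentence $\varphi\in\mathcal L$, unary predicates $U_1,\dots,U_k$, and a formula $\theta\in\mathcal C$. It asks for a finite model of $\varphi$ in which $\theta(|U_1|,\dots,|U_k|)$ holds. Counting unary formulas instead of predicates adds nothing, since a formula can be named by a fresh predicate.

| Constraints | Alone | With C² | With GP² |
|---|---|---|---|
| Linear | NP-c | NEXP-c [1, 17] | decidable [2] |
| $\mathrm{Ex}(\perp)$ | in PSPACE | **EXPSPACE-c, Thm 11** | **TOWER-c, Thms 3, 12** |
| Büchi arithmetic | in TOWER | decidable [1] | **TOWER-c, Thms 3, 12** |
| Semenov arithmetic | decidable [20] | decidable [1] | **undecidable, Thm 21** |
| Ex(divisibility) | decidable [13] | decidable, by [1] | **undecidable, Thm 21** |
| $\mathrm{Ex}(\{2^{F_{kn}}:n\ge2\})$ | decidable [19] | decidable, by [1] | **decidable iff $k$ is even, Cor 23** |

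*Table 1. Finite satisfiability with global constraints. New results are in bold, and "-c" means complete.*

## 4 GP² with bitwise constraints is TOWER-hard

This section establishes the main lower bound.

**Theorem 3.** *$\mathrm{Sat}(\mathrm{GP}^2,\mathrm{Ex}(\perp))$ is TOWER-hard, even when the constraint is a conjunction of atoms. The same holds with $\perp$ replaced by the unary predicate "is a sum of distinct powers of 4".*

**Weak products.** We first reduce to a purely numerical problem.

**Definition 4** (Weak system). A *weak system over $R$* is a conjunction of linear constraints, $R$-atoms, and *weak products* $c\le a\cdot b$, where $a,b,c$ are variables.

**Lemma 5.** *Solvability of weak systems over $R$ reduces in polynomial time to $\mathrm{Sat}(\mathrm{GP}^2,\mathrm{Ex}(R))$. The resulting constraint is a conjunction of linear constraints and the $R$-atoms of the system.*

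*Proof.* By introducing copies, assume that the three variables in each weak product are distinct. Represent each variable $a$ by a predicate $U_a$, and let $\theta$ be the system without its weak products. For each weak product $c\le ab$, take fresh predicates $E,F$ and the following variant of the example in [1, Section 6]:
$$\forall x\forall y\,\big(E(x,y)\to U_a(x)\wedge U_b(y)\big),\qquad \forall x\forall y\,\big(F(x,y)\to U_c(y)\big),$$
$$\forall x\ \#_y[E(x,y)]=\#_y[F(x,y)],\qquad \forall x\,\big(U_c(x)\to\#_y[F(y,x)]=1\big).$$
Every model has $|U_c|=|F|=|E|\le|U_a||U_b|$.

Conversely, given a solution, take disjoint sets of the prescribed sizes in a nonempty domain. Choose $E\subseteq U_a\times U_b$ of size $|U_c|$ and a bijection from $E$ to $U_c$. Let $F$ link the first component of each pair in $E$ to the image of that pair. ∎

**Definition 6** (Budget). A *budget* is a weak system with distinguished variables $b,b',p$ such that all its solutions satisfy $p\ge bb'$. Its *range* is the set of pairs $(b,b')$ that occur in solutions with $p=bb'$.

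**Lemma 7.** *Let $\mathcal B$ be a budget. Let $S$ be a conjunction of a weak system and exact products $z_i=x_iy_i$, sharing no variables with $\mathcal B$. Then $\mathcal B$ can be extended by $O(|S|)$ atoms to a weak system with the following projection to the variables of $S$: all solutions of $S$ for which some $(b,b')$ in the range of $\mathcal B$ has $x_i\le b$ and $y_i\le b'$ for every $i$.*

*Proof.* Add $S$ to $\mathcal B$. Using fresh variables, replace each product $z=xy$ by
$$x+x'=b,\quad y+y'=b',\quad z\le xy,\quad z'\le xy',\quad z''\le x'b',\quad z+z'+z''=p .$$
These imply $p\le xy+xy'+x'b'=bb'\le p$. So all the inequalities are tight, which gives $z=xy$ and $p=bb'$. Conversely, if $x\le b$, $y\le b'$ and $p=bb'$, the exact products satisfy the constraints. ∎

**The main construction.** An *$h$-system* is a conjunction of linear constraints, $\perp$-atoms, and exact products $z=h\cdot y$, where $h$ is one distinguished variable. We use compound terms freely, since fresh variables can name them. Let $\mathrm{Pow}(s)$ be $s\ge1\wedge s\perp(s-1)$, which says that $s$ is a power of two.

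The next system uses multiplication by $h$ to multiply a power of two by an exponentially larger number. Let $\mathrm{Amp}(h,s,t)$ be the $h$-system, with auxiliary variables $u,c$,
$$\mathrm{Pow}(s),\quad \mathrm{Pow}(t),\quad 2hu+s=u+t,\quad 2h(c+u)=c+ht,\quad c\perp hu .$$
The base-$2h$ digits of $c/s$ will count $0,1,2,\dots$, and the last atom stops the count before it reaches $h$.

**Lemma 8.** *Let $h\ge2$ be a power of two. Then $\mathrm{Amp}(h,s,t)$ is solvable if and only if $s$ is a power of two and $t=(2h)^hs$.*

*Proof.* Let $q=2h$ and consider a solution. The first equation reads $(q-1)u=t-s$. So $t\ge s$, and the odd number $q-1$ divides $t/s-1$. Since $2^i-1$ divides $2^j-1$ only if $i$ divides $j$, there is $m\ge0$ with
$$t=q^ms,\qquad u=s\sum_{j<m}q^j .$$
The second equation reads $(q-1)c=ht-qu$. Modulo $q-1$ it gives $hs\equiv ms$, hence $m\equiv h$. As $h<q-1$, we get $m\ge h$.

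Let $c_0=s\sum_{j<m}jq^j$. By telescoping, $(q-1)c_0=mt-qu$. Hence $(q-1)(c-c_0)=(h-m)t$, and so $c\equiv c_0 \pmod t$.

Suppose that $m>h$. Then $sq^{h+1}$ divides $t$, so the remainder of $c$ modulo $sq^{h+1}$ is $s\sum_{j\le h}jq^j$. Thus $c$ has a 1 in the binary position of weight $shq^h$. So does $hu$, contradicting $c\perp hu$. Therefore $m=h$.

Conversely, take $m=h$, $u$ as above, and $c=c_0$. Both equations hold. All base-$q$ digits of $c/s$ are below $h$, so $c\perp hu$. ∎

Let $h_0=2$ and $h_{d+1}=(2h_d)^{h_d}$. Each $h_d$ is a power of two, and $\log h_d\ge\mathrm{tow}(d)$.

**Lemma 9.** *Given $d$ and an $h$-system $S$, one can compute, in time polynomial in $d$ and $|S|$, a weak system over $\perp$ whose solutions project exactly onto the solutions of $S$ with $h=h_d$.*

*Proof.* Call a budget *good for $d$* if $b=h_d$ in all its solutions and its range contains pairs with arbitrarily large $b'$. Given such a budget, apply Lemma 7 to $S$, with $h$ as the first factor of each product, and add the equation $h=b$. The bound on the second factors can always be met, so the resulting system is as required.

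It remains to construct the budgets. The budget $b=2\wedge p=2b'$ is good for 0. Given a budget good for $d$, apply the previous paragraph to
$$\mathrm{Amp}(h,1,\hat b)\ \wedge\ \mathrm{Amp}(h,\hat b',\hat p).$$
By Lemma 8, the solutions have $\hat b=h_{d+1}$ and $\hat p=h_{d+1}\hat b'$, and $\hat b'$ ranges over all powers of two. This is a budget good for $d+1$. Each step adds a constant number of atoms. ∎

**Lemma 10.** *From a set of tiles one can compute in polynomial time an $h$-system that, for every $k\ge1$, is solvable with $h=2^k$ if and only if there is a $k$-tiling.*

*Proof.* The constraints $\mathrm{Pow}(t)$, $t\ge2$ and $hu+1=u+t$ say that $t=h^m$ and $u=\sum_{j<m}h^j$ for some $m\ge1$. Number the cells of a rectangle of width $k$ and height $m$ row by row, starting with 0 at the bottom left. The binary digits of $u$ then mark the left column.

For each tile $a$, take a variable $x_a$ whose binary digits mark the cells holding $a$. Require $x_a\perp x_{a'}$ for $a\ne a'$, and $\sum_a x_a=t-1$. Add the following.

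- (Adjacency) $2x_a\perp x_{a'}$ if $a'$ does not fit to the right of $a$, and $hx_a\perp x_{a'}$ if $a'$ does not fit above $a$.
- (Border) $x_a\perp u$, $\ 2x_a\perp hu$, $\ x_a\perp(h-1)$, and $hx_a<t$, whenever the left, right, bottom, and top side of $a$, respectively, is not white.

These are the conditions for a $k$-tiling. Adjacency also compares the end of each row with the start of the next, which is harmless because both sides are white. ∎

*Proof of Theorem 3.* A problem in TOWER is decided by a machine that uses space $\mathrm{tow}(e(|w|))$ on input $w$, with $e$ elementary. Let $d=e(|w|)+|w|+2$. Lemmas 2, 10, 9 and 5, applied in this order with $k=\log h_d$, give an elementary reduction.

For the second claim, let $Q$ be the set of sums of distinct powers of 4, including 0. Every $x$ is uniquely of the form $x_0+2x_1$ with $x_0,x_1\in Q$. With the same notation for $y$, we have $x\perp y$ if and only if $x_0+y_0\in Q$ and $x_1+y_1\in Q$. So a weak system over $\perp$ can be rewritten as one over $Q$. ∎

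**The same constraints over C².** Lemma 10 also determines the cost of these constraints for C².

**Theorem 11.** *$\mathrm{Sat}(\mathrm{GC}^2,\mathrm{Ex}(\perp))$ and $\mathrm{Sat}(\mathrm{C}^2,\mathrm{Ex}(\perp))$ are EXPSPACE-complete.*

*Proof.* A GC² sentence of size polynomial in $n$ can enforce $|V|=2^{2^n}|U|$, as follows. Fresh unary predicates mark a set of nodes and give each node a level in $\{0,\dots,2^n\}$, written in binary. Level 0 is $U$ and level $2^n$ is $V$. Along a fresh binary predicate, each node below the last level has exactly two successors, both on the next level. Each node above level 0 has exactly one predecessor, on the previous level.

Use one such sentence for each product in Lemma 10. Use one more, with $|U|=1$, to fix $h=2^{2^n}$. Hardness follows from Lemma 2 with $k=2^n$.

For the upper bound we use [1, Section 5 and the appendix on normal forms]. Apart from models of at most exponential size, the vectors of 1-type cardinalities of a C² sentence are the projections of the solutions of a family of linear systems. Each system has exponentially many constraints and exponentially bounded coefficients. Its restriction to any exponentially many variables can be guessed in exponential time.

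By [7], a solvable system of $t$ equations with coefficients bounded by $M$ has a solution with $O(t\log(2tM))$ nonzero entries, whatever its right-hand side is. Treating the cardinality vector as part of the right-hand side, we see that the restricted systems lose no cardinality vector. Guess one and conjoin it with $\theta$. The result is an $\mathrm{Ex}(\perp)$ formula of exponential size, which can be solved in exponential space. ∎

It is remarked in [1] that the complexity of C² with global constraints is the larger of NEXP and the complexity of the constraints. By Theorem 11, this rule does not apply to $\mathrm{Ex}(\perp)$ unless NEXP = EXPSPACE.

## 5 GP² with Büchi constraints is in TOWER

We now prove the matching upper bound. It covers $\mathrm{Ex}(\perp)$, because $\perp$ is definable in Büchi arithmetic.

**Theorem 12.** *Finite satisfiability of GP² with global constraints in Büchi arithmetic is in TOWER.*

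**From sentences to graphs.**

**Definition 13** (Local specification). A *local specification* has a finite set $\Pi$ of *colors* and a finite set $\Gamma$ of *kinds*. Each kind $\tau$ has a source color $\tau^-$ and a target color $\tau^+$.

A *graph* has colored vertices and directed arcs, and each arc has a kind that fits the colors of its endpoints. There are no loops, and any two vertices are joined by at most one arc. The *behavior* of a vertex is the vector in $\mathbb N^{\Gamma\times\{\mathrm{out},\mathrm{in}\}}$ that counts its arcs by kind and direction.

For each color $\pi$, the specification gives a system $A_\pi\mathbf f\ge\mathbf c_\pi$. It includes $\mathbf f(\tau,\mathrm{out})=0$ for $\tau^-\ne\pi$, and $\mathbf f(\tau,\mathrm{in})=0$ for $\tau^+\ne\pi$. A graph is *legal* if the behavior of every vertex satisfies the system of its color.

**Lemma 14.** *From an instance $(\varphi,\theta)$ with $\varphi\in\mathrm{GP}^2$, one can compute in exponential time a local specification and a formula $\Theta$ with the following property. The instance has a model of size $m$ if and only if there is a legal graph with $m$ vertices whose color counts satisfy $\Theta$. The formula $\Theta$ is obtained from $\theta$ by substituting sums of variables and conjoining a quantifier-free Presburger formula.*

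*Proof.* Let $\Phi$ consist of the atoms $U(x)$ and $E(x,x)$, and the subformulas of $\varphi$ with at most one free variable, renamed to $x$. The colors are the subsets of $\Phi$ that respect the Boolean connectives and the truth of $x=x$. The kinds are the triples $(\pi,\eta,\pi')$, where $\eta$ is a nonempty set of atoms $E(x,y)$ and $E(y,x)$.

A graph determines a structure, in which non-adjacent vertices are unrelated. Call its coloring *correct* if each vertex is colored by the set of formulas it satisfies. Every structure arises from a correctly colored graph, by orienting each related pair arbitrarily.

Consider a local Presburger quantifier in $\Phi$. The formulas it counts are Boolean combinations of binary atoms, equalities, and members of $\Phi$ applied to $x$ or $y$. Evaluate the members of $\Phi$ according to the colors. Because of the guards, only a vertex itself and its neighbors are counted. So at a vertex of color $\pi$ the quantifier becomes a linear inequality on the behavior. Put this inequality into the system of $\pi$ if the formula belongs to $\pi$, and put its negation there otherwise.

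Let $\Theta$ state that $\theta$ holds, that some color occurs, and that every occurring color contains $\varphi$. It also states that an occurring color contains $\exists x\,\psi$ exactly when some occurring color contains $\psi$. By induction on subformulas, a graph is legal and satisfies $\Theta$ if and only if its coloring is correct and its structure is a model of the instance. ∎

**Graphs with a fixed core.**

**Definition 15** (Core and profile). A *core* of a graph $\mathcal G$ is any induced subgraph $\mathcal H$. The *profile* of $\mathcal G$ over $\mathcal H$ is the vector $\mathbf p\in\mathbb N^{\Pi\cup\Gamma}$ that counts the vertices of each color and the arcs of each kind remaining after the vertices of $\mathcal H$ are deleted.

Every profile satisfies $p_\tau\le p_{\tau^-}p_{\tau^+}$. The next lemma says that linear conditions suffice to recognize a profile when its nonzero entries are large and these inequalities hold with room to spare.

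**Lemma 16.** *From a local specification and a graph $\mathcal H$, one can compute in elementary time an existential Presburger formula $\Psi_{\mathcal H}(\mathbf p)$ and a number $L_{\mathcal H}$ such that:*

1. *The profile of every legal graph with core $\mathcal H$ satisfies $\Psi_{\mathcal H}$.*
2. *If $\mathbf p$ satisfies $\Psi_{\mathcal H}$, its nonzero entries are at least $L_{\mathcal H}$, and $L_{\mathcal H}\,p_\tau\le p_{\tau^-}p_{\tau^+}$ for all $\tau$, then $\mathbf p$ is the profile of a legal graph with core $\mathcal H$.*

*Proof.* An *attachment* $g$ for a color $\pi$ specifies the arcs between $\mathcal H$ and one outside vertex of color $\pi$. It contributes a fixed vector $\mathbf d_g$ to the behavior of that vertex. The rest $\mathbf f$ of the behavior must satisfy $A_\pi\mathbf f\ge\mathbf c_\pi-A_\pi\mathbf d_g$. Lemma 1 gives a set $Y_{\pi,g}$ of bases for this system, and a set $Z_\pi$ of periods that does not depend on $g$.

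The formula $\Psi_{\mathcal H}$ has existential variables $y_{\pi,g,\mathbf f}$ for $\mathbf f\in Y_{\pi,g}$ and $z_{\pi,\mathbf f}$ for $\mathbf f\in Z_\pi$. It states the following.

- (Size) $p_\pi=\sum_{g,\mathbf f}y_{\pi,g,\mathbf f}$. If $p_\pi=0$, then every $z_{\pi,\mathbf f}$ is 0.
- (Matching) For each kind $\tau$ and direction $o$, $\ p_\tau=\sum\mathbf f(\tau,o)\,y_{\pi,g,\mathbf f}+\sum\mathbf f(\tau,o)\,z_{\pi,\mathbf f}$.
- (Core) Each vertex of $\mathcal H$ satisfies the system of its color. Its behavior is determined by $\mathcal H$ and the attachments, and is an affine function of the $y$ variables.

For (1), decompose the behavior of each outside vertex and count the bases and periods used.

For (2), let $c\ge1$ bound the entries of $\mathbf f+\sum_{\mathbf f'\in Z_\pi}\mathbf f'$ for all $\pi$, $g$ and $\mathbf f\in Y_{\pi,g}$. Put $L_{\mathcal H}=6|\Gamma|(1+c)^2+1$.

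Create $y_{\pi,g,\mathbf f}$ vertices with color $\pi$, attachment $g$ and base $\mathbf f$. For each period $\mathbf f$, distribute its $z_{\pi,\mathbf f}$ copies as evenly as possible among the $p_\pi$ new vertices of color $\pi$. This prescribes, for every new vertex, the number of arcs of each kind and direction that join it to other new vertices. For color $\pi$ and kind $\tau$, that number is at most $p_\tau/p_\pi+c$. It remains to realize these numbers without loops or parallel arcs. From now on we consider only the new vertices.

Insert the kinds in order of increasing $p_\tau$. Consider a kind $\tau$ with $e=p_\tau>0$, and let
$$\Delta=e/p_{\tau^-}+c,\qquad \Delta'=e/p_{\tau^+}+c .$$
By (Matching) we can insert $e$ arcs with the prescribed degrees, if loops and parallel arcs are allowed. All kinds inserted so far have at most $e$ arcs. Hence a vertex of color $\tau^-$ has at most $2|\Gamma|\Delta$ neighbors, and a vertex of color $\tau^+$ has at most $2|\Gamma|\Delta'$.

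Call a $\tau$-arc *bad* if it is a loop or joins the same two vertices as another arc. Given a bad arc $u\to v$, we look for a $\tau$-arc $u'\to v'$ such that $u'$ is neither equal nor adjacent to $v$, and $v'$ is neither equal nor adjacent to $u$. The number of $\tau$-arcs excluded is at most
$$(2|\Gamma|\Delta'+1)\Delta+(2|\Gamma|\Delta+1)\Delta'\ \le\ 6|\Gamma|\Delta\Delta' .$$
By the assumptions on $\mathbf p$,
$$\Delta\Delta'=e\Big(\frac{e}{p_{\tau^-}p_{\tau^+}}+\frac{c}{p_{\tau^-}}+\frac{c}{p_{\tau^+}}+\frac{c^2}{e}\Big)\le\frac{e(1+c)^2}{L_{\mathcal H}} .$$
So fewer than $e$ arcs are excluded, and a suitable arc exists.

Replace the two arcs by $u\to v'$ and $u'\to v$. This preserves all degrees. The new arcs are not loops and are not parallel to old arcs. They are parallel to each other only if both removed arcs were loops. In either case, the number of bad arcs plus the number of loops decreases. Repeating the swap removes all bad arcs, and we pass to the next kind. ∎

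**Bounding the core.** Fix a set $T$ of triples of coordinates. A vector $\mathbf v$ is *feasible* if $v_i\le v_jv_k$ for all $(i,j,k)\in T$. It is *$L$-slack* if all its entries are at least $L$ and $Lv_i\le v_jv_k$ for all $(i,j,k)\in T$.

**Definition 17** (Slack property). Let $\mathcal C$ be closed under existential quantification and under conjunction with existential Presburger formulas. It has the *slack property* if, from a $\mathcal C$-formula defining a set $S\subseteq\mathbb N^d$, a set $T$, and $L\ge1$, one can compute $B$ such that:

> if $S$ contains a feasible vector with all entries greater than $B$, then $S$ contains an $L$-slack vector with all entries at most $B$.

We call such a $B$ a *slack bound*. Any larger number is also a slack bound. So a slack bound for a finite union of sets is obtained by taking the maximum.

**Lemma 18.** *If $\mathcal C$ has the slack property, then every satisfiable instance of $\mathrm{Sat}(\mathrm{GP}^2,\mathcal C)$ has a model of computably bounded size. The problem is therefore decidable if truth of $\mathcal C$-formulas at given numbers is decidable.*

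*Proof.* Apply Lemma 14, and let $N=|\Pi|+|\Gamma|$. Let $\mathcal H$ be a graph, and let $J\subseteq\Pi\cup\Gamma$ contain the source and target of each of its kinds. Let $S_{\mathcal H,J}\subseteq\mathbb N^J$ consist of the vectors that, extended by zeros, satisfy $\Psi_{\mathcal H}$, and satisfy $\Theta$ once the color counts of $\mathcal H$ are added. For this set we use the triples $(\tau,\tau^-,\tau^+)$ with $\tau\in J$, and $L=L_{\mathcal H}$.

Let $B(m)$ be a common slack bound for all these sets in which $\mathcal H$ has at most $m$ vertices. Define
$$m_0=0,\qquad m_{i+1}=m_i+2N\cdot B(m_i).$$

Take a legal graph satisfying $\Theta$, and start with the empty core. Suppose that the current core $\mathcal H$ has at most $m_i$ vertices, and let $J$ be the support of the profile. Restricted to $J$, the profile is a feasible vector of $S_{\mathcal H,J}$.

If all its entries exceed $B(m_i)$, then $S_{\mathcal H,J}$ contains an $L_{\mathcal H}$-slack vector with entries at most $B(m_i)$. Lemma 16 then gives a legal graph that satisfies $\Theta$ and has at most $m_{i+1}$ vertices.

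Otherwise, some color or kind in $J$ occurs at most $B(m_i)$ times outside the core. Move these vertices, or the endpoints of these arcs, into the core. The new core has at most $m_{i+1}$ vertices, and the support of the profile becomes strictly smaller. This can happen at most $N$ times, so there is a model of size at most $m_{N+1}$. ∎

**Lemma 19.** *Let $S\subseteq\mathbb N^d$ be recognized by a deterministic automaton with $s$ states, and let $m=s(s+2^d)$. Then $B=2^{(m+L)s+m}$ is a slack bound for $S$, $L$ and any $T$.*

*Proof.* Suppose that $S$ contains a vector whose entries are all at least $2^s$. The set of these vectors is recognized with $m$ states: run the automaton, count the first $s$ letters, and afterwards record the tracks that have shown a 1. So one such vector has all its entries below $2^m$.

The run on this vector has a loop, of some length $1\le\ell\le s$, within the first $s$ letters. The leading 1 of every entry comes after these letters. Insert $t=m+L$ further copies of the loop. We obtain a vector in $S$ whose entries lie in $[2^{t\ell},2^{t\ell+m})$. Since $2^{t\ell}\ge L2^m$, this vector is $L$-slack. ∎

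*Proof of Theorem 12.* Build an automaton for $\theta$ once, with $s_\theta\le\mathrm{tow}(O(|\theta|))$ states. An automaton for $S_{\mathcal H,J}$ is obtained from it by a product with the automaton of a quantifier-free Presburger formula, one projection, and one determinization.

By Lemmas 16 and 19, the function $B(m)$ in the proof of Lemma 18 is therefore bounded by a fixed elementary function of $m$, $s_\theta$ and the input size. It is iterated $N+1$ times, and $N$ is at most exponential in the input size. Thus $m_{N+1}$ is bounded by a tower of elementary height. We test all structures up to that size. ∎

For decidability alone, a growth condition can take the place of automata.

**Proposition 20.** *Let $\mathfrak A$ be an expansion of $(\mathbb N,+)$ with a decidable first-order theory. Suppose that every definable function $f:\mathbb N\to\mathbb N$ satisfies $\liminf f(n)/n^2=0$. Then finite satisfiability of GP² with first-order constraints over $\mathfrak A$ is decidable.*

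*Proof.* We verify the slack property. Decide whether the least entry of the vectors in $S$ is bounded. If it is, search for a bound. That bound is a slack bound.

Otherwise, let $f(n)$ be the least number such that some vector in $S$ has all its entries in $[n,f(n)]$. This function is definable, so $f(n)\le n^2/L$ for some $n\ge L$. The corresponding vector is $L$-slack. Search for an $L$-slack vector in $S$ and return its largest entry. ∎

## 6 Undecidability and a dichotomy beyond Büchi arithmetic

Proposition 20 fails without its growth condition, even for familiar relations.

**Theorem 21.** *Finite satisfiability of GP² is undecidable when the global constraint is a conjunction of linear constraints and either two atoms of the form $y=2^x$ or two divisibility atoms.*

Fast growth does not always cause undecidability, however. A *Perron number* is a real algebraic integer $\rho>1$ whose other conjugates have smaller modulus. A *$\rho$-sequence* is a strictly increasing sequence $(a_n)_{n\ge0}$ in $\mathbb N$ that satisfies the linear recurrence given by the minimal polynomial of $\rho$. We fix one and put
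$$r_n=2^{a_n},\qquad R=\{r_n:n\ge0\}.$$

In the closed form of $a_n$, the coefficients are conjugate to each other, and hence all nonzero. So $a_n/\rho^n$ converges geometrically to a positive constant. The sequence $a_n$ is effectively ultimately periodic modulo every number, and therefore so is $r_n$. Also $r_{n+1}/r_n$ tends to infinity effectively. By Semenov's theorem on sparse predicates [19], these last two properties make the theory of $(\mathbb N,+,R)$ decidable. Thus C² with constraints over $R$ is always decidable.

**Theorem 22.** *Let $\rho$ be a Perron number, and let $R$ be obtained from a $\rho$-sequence as above. Then $\mathrm{Sat}(\mathrm{GP}^2,\mathrm{Ex}(R))$ is undecidable if and only if*
$$\rho^k=c_{k-1}\rho^{k-1}+\dots+c_1\rho+c_0\quad\text{for some }k\ge1\text{ and }c_0,\dots,c_{k-1}\in\mathbb N.\tag{$*$}$$

An equation of the form $(*)$ has only one positive root. So $(*)$ fails if $\rho$ has another positive real conjugate. Handelman [10] proved that $(*)$ holds for every Perron number with no such conjugate. Given his theorem, which our proofs do not use, the problem is *decidable exactly when $\rho$ has another positive real conjugate*.

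**Corollary 23.** *For $k\ge1$, $\mathrm{Sat}(\mathrm{GP}^2,\mathrm{Ex}(\{2^{F_{kn}}:n\ge2\}))$ is decidable if and only if $k$ is even.*

*Proof.* Here $\rho$ is the $k$-th power of the golden ratio, and its conjugate is $(-1)^k/\rho$. For even $k$ the conjugate is positive, so $(*)$ fails. For odd $k$ the trace $c=\rho-1/\rho$ is a positive integer, and $\rho^2=c\rho+1$. ∎

**The undecidable cases.**

**Lemma 24.** *Suppose that the range of some budget over a relation $R$ contains pairs in which both entries are arbitrarily large. Then $\mathrm{Sat}(\mathrm{GP}^2,\mathrm{Ex}(R))$ is undecidable, already for conjunctions of linear constraints and the $R$-atoms of that budget.*

*Proof.* Solvability over $\mathbb N$ of systems of linear equations and exact products is undecidable [14]. For this budget, every solution of such a system meets the side condition of Lemma 7. Now apply Lemma 5. ∎

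*Proof of Theorem 21.* For exponentiation, take the budget
$$b=2^u,\quad b'=b,\quad v=2u,\quad p=2^v.$$
For divisibility, take
$$b'=b+1,\quad p\ge1,\quad b\mid p,\quad b'\mid p.$$
In the second system $b$ and $b'$ are coprime, so $p\ge bb'$. Equality is possible for every $b\ge1$. Lemma 24 applies in both cases. ∎

*Proof of Theorem 22 when $(*)$ holds.* The minimal polynomial of $\rho$ divides the polynomial given by $(*)$. Hence $a_{n+k}=\sum_i c_ia_{n+i}$, that is,
$$r_{n+k}=\prod_{i<k}r_{n+i}^{\,c_i}.$$
Take variables $x_0<\dots<x_k$, all required to lie in $R$. Let $y_1,\dots,y_m$ list each $x_i$ with $i<k$ exactly $c_i$ times. Since $\rho>1$, we have $m\ge2$. Add
$$p=x_k,\qquad b=y_1,\qquad b'\le y_2\cdots y_m,$$
writing the last constraint as a chain of weak products.

If $x_k=r_{n+k}$, then $x_i\le r_{n+i}$ for all $i$, and so $bb'\le p$. Consecutive elements of $R$ allow equality, with $b$ and $b'$ arbitrarily large. So Lemma 24 applies. ∎

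**The decidable cases.** By Lemma 18, the next lemma completes the proof of Theorem 22.

**Lemma 25.** *If $(*)$ fails, then $\mathrm{Ex}(R)$ has the slack property.*

The idea is to replace the elements of $R$ used by a feasible vector with elements of bounded index. We then rescale the logarithms of all other numbers by a function that is subadditive with a margin. The failure of $(*)$ is what makes such a function compatible with the replacement.

*Proof.* **Step 1: normal form.** The condition $x\notin R$ means that $x<r_0$, or that $r_n<x<r_{n+1}$ for some $n$. Split into cases according to the order of the elements of $R$ involved, and decompose the Presburger part into linear sets. Every $\mathrm{Ex}(R)$-definable set then becomes, effectively, a finite union of *pieces*.

A piece is given by affine forms $V_1,\dots,V_d,W_1,\dots,W_k$ with coefficients in $\mathbb N$, and a set $I\subseteq\{1,\dots,k-1\}$. It consists of the vectors $(V_1(\lambda),\dots,V_d(\lambda))$, with $\lambda\in\mathbb N^m$, for which there are indices $n_1<\dots<n_k$ satisfying
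$$W_t(\lambda)=r_{n_t}\ \text{ for all }t,\qquad n_{t+1}=n_t+1\ \text{ for }t\in I .$$

It suffices to compute a slack bound for a piece. We use induction on $k$. Let $M\ge2$ be an integer that bounds the sum of the coefficients of each form, including its constant term.

Suppose that $k=0$. If some vector of the piece has all entries above $M$, then no $V_i$ is constant. Setting every $\lambda_j$ to $LM$ gives entries in $[LM,LM^2]$, and hence an $L$-slack vector. So $LM^2$ is a slack bound. From now on let $k\ge1$.

**Step 2: constants.** Put
$$D=(M!)^k,\qquad C=2\log M,\qquad K=\log(16M^3L).$$
Let $\omega\ge1$ be an eventual period of $r_n$ modulo $D$.

Consider the finite sums of the numbers $\rho^{-1},\dots,\rho^{-k\omega}$, with repetitions allowed. Only finitely many of these sums are below 2. None equals 1, because $(*)$ fails. So we can compute a rational $\varepsilon\in(0,1)$ such that none lies in $[1-\varepsilon,1+\varepsilon]$.

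Next, compute $n_*$ such that for all $n\ge n_*$ and $1\le\delta\le k\omega$,
$$r_{n+\omega}\equiv r_n \pmod D,\qquad r_{n+1}\ge2Mr_n,\qquad r_n\ge16M^3LD,\tag{1}$$
$$\frac{a_n+C}{a_{n+\delta}}\le\frac{\rho^{-\delta}}{1-\varepsilon},\qquad \frac{a_n-K}{a_{n+\delta}}\ge\frac{\rho^{-\delta}}{1+\varepsilon}.\tag{2}$$

Fixing a value $n_1<n_*$, and with it the indices tied to $n_1$ by $I$, gives a finite union of pieces with smaller $k$. These have slack bounds by induction.

It remains to consider a feasible vector with all entries above $M$, witnessed by $\lambda$ and by indices with $n_1\ge n_*$. We construct an $L$-slack vector of the piece with entries at most $Mr_{n_*+k\omega}$. This will finish the proof.

**Step 3: new indices.** Choose $n_t'\equiv n_t\pmod\omega$ with
$$n_*\le n_1'<n_*+\omega,\qquad 1\le n'_{t+1}-n'_t\le\omega .$$
No gap between consecutive indices increases, and gaps equal to 1 are preserved. Write $\alpha_t=a_{n_t}$ and $\beta_t=a_{n'_t}$. By (1), every $\beta_t$ exceeds $K$.

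We claim that for every finite multiset $X$ over $\{1,\dots,t-1\}$,
$$\sum_{s\in X}(\alpha_s+C)\ge\alpha_t\quad\Longrightarrow\quad\sum_{s\in X}(\beta_s-K)\ge\beta_t.\tag{3}$$
Let $\delta_s=n'_t-n'_s$ and $\sigma=\sum_{s\in X}\rho^{-\delta_s}$. As gaps do not increase, $\alpha_t\ge a_{n_s+\delta_s}$. So the premise and the first inequality of (2) give $\sigma\ge1-\varepsilon$. By the choice of $\varepsilon$, it follows that $\sigma>1+\varepsilon$. The second inequality of (2), with $n=n_s'$, now gives the conclusion.

**Step 4: the rescaling function.** For real $x\ge0$, let
$$g(x)=\min\Big(\beta_k,\ \ K+\min_X\sum_{s\in X}(\beta_s-K)\Big).$$
Here $X$ ranges over the finite multisets over $\{1,\dots,k\}$ that are *admissible for $x$*, meaning that $\sum_{s\in X}(\alpha_s+C)\ge x+C$. Admissible multisets are nonempty, so $\beta_1\le g\le\beta_k$. The function $g$ is nondecreasing, and it has two further properties:
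$$x\le y+z+C\ \Longrightarrow\ g(x)\le g(y)+g(z)-K,\tag{4}$$
$$\alpha_t-C\le x\le\alpha_t\ \Longrightarrow\ g(x)=\beta_t.\tag{5}$$

If $g(y)$ or $g(z)$ equals $\beta_k$, then (4) follows from $\beta_1>K$. Otherwise, take minimizing multisets for $y$ and $z$. Their sum is admissible for $x$, which gives (4).

For (5), the multiset $\{t\}$ shows that $g(x)\le\beta_t$. Every admissible multiset either contains some $s\ge t$ or satisfies the premise of (3). So $g(x)\ge\beta_t$.

**Step 5: the new vector.** Let $\ell_j=\log\max(1,\lambda_j)$ and $\mu_j=2^{g(\ell_j)}$. Every form $F$ among the $V_i$ and $W_t$ has $F(\lambda)>M$, so some variable with a nonzero value occurs in it. Let $j(F)$ index a variable of largest value among those occurring in $F$. Then
$$2^{\ell_{j(F)}}\le F(\lambda)\le M\,2^{\ell_{j(F)}}.\tag{6}$$

Call $j_t=j(W_t)$ the $t$-th *pivot*. By (5) and (6), $\mu_{j_t}=r_{n'_t}$. For $s<t$ we have $\lambda_{j_t}\ge r_{n_t}/M>r_{n_s}$, so this variable does not occur in $W_s$. The pivots are therefore distinct, and their coefficients in $W_1,\dots,W_k$ form a triangular matrix with diagonal entries in $\{1,\dots,M\}$. Its determinant divides $D$.

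For every non-pivot $j$, choose an integer $\lambda'_j\equiv\lambda_j\pmod D$ in the interval $[\mu_j/(4M),\mu_j/(2M)]$. By (1), this interval has length at least $D$. Determine the pivots by the equations $W_t(\lambda')=r_{n'_t}$. The right-hand sides and the non-pivots have changed by multiples of $D$. By Cramer's rule, the pivots are integers.

We show by induction on $t$ that
$$r_{n'_t}/(2M)\le\lambda'_{j_t}\le r_{n'_t}.$$
Every other variable in $W_t$ has a new value between 0 and $r_{n'_t}/(2M)$. For non-pivots this holds because $g$ is nondecreasing. For earlier pivots it follows from the induction hypothesis and (1). Together with the constant term, these variables contribute at most $r_{n'_t}/2$ to $W_t(\lambda')$. The pivot has a coefficient between 1 and $M$, which gives the claim.

Thus $\mu_j/(4M)\le\lambda'_j\le\mu_j$ for every $j$, and $\lambda'$ witnesses a vector of the piece. Using again that $g$ is nondecreasing, every form $F$ satisfies
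$$\mu_{j(F)}/(4M)\ \le\ F(\lambda')\ \le\ M\mu_{j(F)}.\tag{7}$$
In particular, the entries of the new vector lie between $L$ and $Mr_{n_*+k\omega}$.

Finally, let $F,G,H$ be the forms of a triple in $T$, so that $F(\lambda)\le G(\lambda)H(\lambda)$. By (6), $\ell_{j(F)}\le\ell_{j(G)}+\ell_{j(H)}+C$. By (4) and (7),
$$L\,F(\lambda')\ \le\ LM\mu_{j(F)}\ \le\ \frac{\mu_{j(G)}\,\mu_{j(H)}}{16M^2}\ \le\ G(\lambda')H(\lambda').$$
So the new vector is $L$-slack. ∎

## 7 Related work

The closest work is [1] and [2]. Decidability of GP² was proved in [3], and its EXP upper bound in [1]. The main theorem of [2] adds linear global constraints. Its proof also separates behaviors into bases and periods, and removes parallel edges by pumping and swapping. Our Lemma 16 combines these ideas with the cores that [1] uses for C², which build on Pratt-Hartmann's work [16]. The swapping argument goes back to [12, 4]. What we need beyond the linear case is a realizability condition that does not depend on how the vector was found, and that matches the necessary quadratic bound up to a constant factor.

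Weak systems with no additional relation are the prequadratic systems of Givan, McAllester, Witty and Kozen [22]. Their decision procedure fixes bounded variables and enlarges the others, and Lemma 18 follows this pattern. Prequadratic satisfiability was recently shown NEXP-complete [23], by forcing a large bound and using it to express exact multiplication on a bounded domain. Lemma 7 is a device of the same kind.

Amplifying a triple $(b,b',bb')$ to one with an exponentially larger $b$ is the strategy of Czerwiński, Lasota, Lazić, Leroux and Mazowiecki for Petri nets [6]. Lemma 8 gives an arithmetic amplifier for our setting. Encoding computations with bit masks follows Jones and Matiyasevich [11].

## 8 Conclusion

Over finite structures, C² remains decidable with global constraints from every decidable extension of Presburger arithmetic, and GP² does not. It admits Büchi arithmetic, at a cost that is exactly TOWER, but not Semenov arithmetic. For existential constraints over the predicates of Section 6, decidability depends on the conjugates of the growth exponent.

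We have not classified all decidable extensions. It also remains open which automatic predicates give an elementary problem when the constraints are existential.

## References

[1] M. Benedikt, C.-H. Lu, T. Tan. Analysis of logics with arithmetic. arXiv:2508.03574, 2025.

[2] M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.

[3] B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. FSTTCS, 2021.

[4] M. Benedikt, E. Kostylev, T. Tan. Two variable logic with ultimately periodic counting. SIAM J. Comput. 53(4), 2024.

[5] V. Bruyère, G. Hansel, C. Michaux, R. Villemaire. Logic and p-recognizable sets of integers. Bull. Belg. Math. Soc. 1, 1994.

[6] W. Czerwiński, S. Lasota, R. Lazić, J. Leroux, F. Mazowiecki. The reachability problem for Petri nets is not elementary. J. ACM 68(1), 2021.

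[7] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. Oper. Res. Lett. 34(5), 2006.

[8] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.

[9] S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. Pacific J. Math. 16, 1966.

[10] D. Handelman. Spectral radii of primitive integral companion matrices and log concave polynomials. Contemp. Math. 135, 1992.

[11] J. Jones, Y. Matiyasevich. Register machine proof of the theorem on exponential Diophantine representation of enumerable sets. J. Symb. Log. 49, 1984.

[12] E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. SIAM J. Comput. 44(3), 2015.

[13] L. Lipshitz. The Diophantine problem for addition and divisibility. Trans. AMS 235, 1978.

[14] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[15] L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. RTA, 1991.

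[16] I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. J. Log. Lang. Inf. 14, 2005.

[17] S. Rudolph. Presburger concept cardinality constraints in very expressive description logics. In *Description Logic, Theory Combination, and All That*, 2019.

[18] S. Schmitz. Complexity hierarchies beyond elementary. ACM Trans. Comput. Theory 8(1), 2016.

[19] A. L. Semenov. On certain extensions of the arithmetic of addition of natural numbers. Math. USSR Izv. 15, 1980.

[20] A. L. Semenov. Logical theories of one-place functions on the set of natural numbers. Math. USSR Izv. 22, 1984.

[21] A. Spielmann, V. Kuncak. Synthesis for unbounded bit-vector arithmetic. IJCAR, 2012.

[22] R. Givan, D. McAllester, C. Witty, D. Kozen. Tarskian set constraints. Inf. Comput. 174, 2002.

[23] Prequadratic Diophantine satisfiability is NEXPTIME-complete. arXiv:2612.34346, 2026.
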